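\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Wd}{\mathcal{W}_2}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mud}{\mu_{\mathrm{data}}}
\newcommand{\mus}{\mu_{\mathrm{sample}}}
\newcommand{\eN}{\varepsilon_{\mathrm{Num}}}
\newcommand{\eL}{\varepsilon_{\mathrm{Loss}}}

\title{A Short Proof of the Distance Bound for\\ Infinite-Dimensional Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

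\begin{abstract}
Diffusion models can be posed directly on a Hilbert space. Pidstrigach, Marzouk, Reich and Wang identified the reverse SDE in that setting and derived from it a dimension-independent Wasserstein bound for the sampler. We obtain both results from one Gaussian regression identity and L\'evy's characterization of Brownian motion. The complete argument takes about two pages. It uses no densities, no finite-dimensional approximation, no earlier time-reversal or filtering theorem, and no existence or uniqueness theory for the reverse SDE. The published statements need three corrections, and we show by counterexample that each is necessary. Our bound has the optimal exponential factor, and it implies the published inequality for every Lipschitz constant for which that inequality is true.
\end{abstract}

\section{Introduction}

Diffusion models \citep{song} generate samples by running a noising process backwards. When the data are functions, one wants guarantees that hold at every resolution. \citet{pmrw} obtained such a guarantee by formulating the model on a Hilbert space. Their analysis culminates in their Theorem~14, the bound
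\begin{equation}\label{eq:printed}
\Wd(\mud,\mus)\le\Bigl(e^{-T/2}\,\Wd(\mud,\Nm(0,C))+\eN^{1/2}+a\,\eL^{1/2}\Bigr)\,e^{L^2T/4}.
\end{equation}
Here $C$ is the noise covariance, $T$ the time horizon, $L$ a Lipschitz constant, $\eL$ the training loss and $a$ a norm comparison constant. The numerical error is $\eN=O(\Delta t)\sup_t\E\|s(t,X_t)\|^2$, where $s$ is the score and $X$ the noising process. The bound rests on their Theorem~9, which says that the time reversal of $X$ solves an SDE whose drift is given by $s$. This paper gives a short, self-contained proof of the time reversal and of the bound.

\subsection{Challenges in Proving the Distance Bound}

\subsubsection{Time reversal}
Classical reversal theorems are phrased in terms of Lebesgue densities. The original proof therefore projects onto $D$ coordinates. It differentiates the projected densities to find the score and its martingale property, and verifies the hypotheses of \citet{hp}. It then lets $D\to\infty$. This limit is delicate, since neither the scores nor the reversed noises are consistent across dimensions.

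\subsubsection{Coupling}
The original proof drives the exact and the approximate dynamics by one Wiener process, for which it requires a strong solution of the reverse SDE. Two further theorems supply such solutions for special classes of targets. A Gr\"onwall argument with a delay term finishes the estimate.

\subsection{Contributions}

We avoid both difficulties. Lemma~\ref{lem:key} computes the conditional mean of the earlier noise given the later path. This one identity gives both the martingale property of the score and the drift of the reversed process. The time reversal, Theorem~\ref{thm:rev}, then follows from the scalar L\'evy theorem, for every target measure. For the distance bound, Theorem~\ref{thm:dist}, we compare laws one step at a time, so no SDE has to be solved. Appendices~\ref{app:key}--\ref{app:dist} contain the whole proof.

Our statements depart from the published ones in three places, because the published ones are false there (Section~\ref{sec:counter}).
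\begin{enumerate}
\item The Lipschitz condition must be imposed on the \emph{learned} score. The published statement imposes it on the true score, but the published proof applies it to the learned one.
\item The correct factor in \eqref{eq:printed} is $e^{(L+1/2)T}$. It is at most $e^{L^2T/4}$ when $L\ge2+\sqrt6$. For every smaller $L>0$, inequality \eqref{eq:printed} fails already on the real line.
\item The published Theorem~9 also asserts that $t\mapsto s(t,X_t)$ can be chosen continuous. This can fail in every infinite-dimensional space. We prove it under an equicontinuity condition, which holds under the hypotheses of the published Theorem~14. The distance bound does not use it.
\end{enumerate}

\subsection{Related Work}

The ingredients of our proof are classical. Identifying the reversed noise as a martingale in a backward filtration goes back to \citet{follmer} and \citet{pardoux}. Closest to our Theorem~\ref{thm:rev} is the finite-dimensional account of \citet{montanari}, who combines Brownian time inversion with a filtering theorem from \citet[Section~7.4]{ls}. Our process $R$ is a time-inverted Brownian motion, and our martingale $A$ is a form of the innovation process. We verify its properties directly, in the original clock and on the Hilbert space. Other infinite-dimensional treatments work with conditional densities of coordinates \citep{fw,franzese} or with Malliavin calculus \citep{greco}.

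Closest to our Theorem~\ref{thm:dist} is \citet{bb}, whose splitting of the one-step error we use. They work in $\R^d$ with boundedly supported data, quote the time reversal, and control the discretization through the Hessian of the log-density. \citet{pp} prove a Hilbert space bound with factor $e^{LT}$ for a different sampler. They take both scores to be Lipschitz and quote the discretization estimate.

Telescoping the discretization error by means of the martingale property is an idea of the original proof. It also appears in \citet{pad} and \citet{abz}. That a small loss cannot replace regularity of the learned score was shown in finite dimensions by \citet{bb} and \citet{zhou}. We know of no earlier example of a discontinuous score process.

\subsection{A Primer on the Tools We Use}

Let $(H,\langle\cdot,\cdot\rangle)$ be a separable real Hilbert space with norm $\|\cdot\|$. For an $H$-valued random variable we write $\|Z\|_2=(\E\|Z\|^2)^{1/2}$. Besides elementary properties of conditional expectations and Gaussian variables, the two main proofs use the following facts.

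\subsubsection{L\'evy's theorem}
Let $Z$ be a real, continuous, square-integrable martingale for a filtration $(\mathcal F_\tau)$. Its quadratic variation on $[0,\tau]$ is the limit in probability of the sums of squared increments along partitions of vanishing mesh. If this limit is a deterministic function $q(\tau)$, then for $\sigma<\tau$ the increment $Z_\tau-Z_\sigma$ has law $\Nm(0,q(\tau)-q(\sigma))$ and is independent of $\mathcal F_\sigma$. Up to a deterministic time change, this is \citet[Theorems~1.5.8 and~3.3.16]{ks}.

\subsubsection{The Wasserstein distance}
The distance $\Wd(\mu,\nu)\in[0,\infty]$ is the infimum of $\|Z-Z'\|_2$ over all pairs with $Z\sim\mu$ and $Z'\sim\nu$. It satisfies the triangle inequality. Let $\Phi$ be $\ell$-Lipschitz, and let $Q\mu$ be the law of $\Phi(Z)+\eta$, where $Z\sim\mu$ and $\eta$ is independent noise with a fixed law. Adding the same noise to both members of a coupling gives
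\begin{equation}\label{eq:lip}
\Wd(Q\mu,Q\nu)\le\ell\,\Wd(\mu,\nu).
\end{equation}

\section{The Forward SDE and Its Score}\label{sec:forward}

\subsection{Forward SDE}

Let $\mud$ be any Borel probability measure on $H$ and let $C$ be a trace-class covariance operator. Let $W$ be a $C$-Wiener process, so that $W_t\sim\Nm(0,tC)$, independent of $X_0\sim\mud$. The forward SDE on $[0,T]$ is $\mathrm dX_t=-\frac12X_t\dd t+\mathrm dW_t$. Its solution is given by
\begin{equation}\label{eq:sol}
e^{t/2}X_t=X_0+N_t,\qquad N_t=\int_0^te^{u/2}\dd W_u .
\end{equation}
The process $N$ is continuous, centred and Gaussian. It has independent increments, and $\operatorname{Cov}(N_r,N_t)=(e^r-1)C$ for $r\le t$. We write $\Pb_t$ for the law of $X_t$, and put
\[
\G_t=\sigma(X_u:t\le u\le T),\qquad R_t=\frac{N_t}{e^t-1}\quad(t>0).
\]

\subsection{The Score Function}

\begin{definition}[\citealp{pmrw}]
For $0<t\le T$ the score is
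\[
s(t,x)=-\frac{1}{1-e^{-t}}\,\E\bigl[X_t-e^{-t/2}X_0\,\big|\,X_t=x\bigr]=-e^{t/2}\,\E[R_t\mid X_t=x].
\]
\end{definition}

Written in this way, the definition needs no moments of $\mud$. We fix any jointly Borel version\footnote{One exists. Take increasing finite partitions $\Pi_n$ that generate the Borel sets of $H$. For $x\in E\in\Pi_n$ put $g_n(t,x)=\E[R_t\mathbf 1_E(X_t)]/\Pb_t(E)$, with $0/0=0$. Each $g_n$ is jointly Borel, and $g_n(t,X_t)\to\E[R_t\mid X_t]$ almost surely for each $t$, by martingale convergence. Use $\lim_n g_n$ where it exists and $0$ elsewhere.} and write $S_t=s(t,X_t)$. By Jensen's inequality $\|S_t\|_2^2\le\operatorname{tr}(C)/(1-e^{-t})$, so
\begin{equation}\label{eq:int}
\int_0^T\|S_t\|_2\dd t<\infty .
\end{equation}
Both main theorems come from the following identity, whose right-hand side does not depend on $r$.

\begin{lemma}\label{lem:key}
For $0<r\le t\le T$ we have $\E[R_r\mid\G_t]=-e^{-t/2}S_t$. Consequently,
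\begin{align}
\E[S_r\mid\G_t]&=e^{-(t-r)/2}S_t,\label{eq:mart}\\
\E[N_r-N_t\mid\G_t]&=(e^t-e^r)\,e^{-t/2}S_t,\label{eq:mean}
\end{align}
and \eqref{eq:mean} also holds for $r=0$.
\end{lemma}

The proof is a covariance computation, given in Appendix~\ref{app:key}.

\section{Time Reversal of the Forward SDE}

\begin{theorem}\label{thm:rev}
For $0\le r<t\le T$ there is a random variable $\xi\sim\Nm(0,C)$, independent of $\G_t$, such that
\begin{equation}\label{eq:step}
X_r=e^{(t-r)/2}X_t+\int_r^te^{(u-r)/2}S_u\dd u+\sqrt{e^{t-r}-1}\;\xi .
\end{equation}
Moreover, there is a $C$-Wiener process $B$ for the filtration $(\G_{T-\tau})_{0\le\tau\le T}$ such that $Y_\tau=X_{T-\tau}$ satisfies, on the closed interval $[0,T]$,
\begin{equation}\label{eq:rev}
\mathrm dY_\tau=\tfrac12Y_\tau\dd\tau+s(T-\tau,Y_\tau)\dd\tau+\mathrm dB_\tau,\qquad Y_0\sim\Pb_T .
\end{equation}
\end{theorem}

\begin{proof}[Proof (Sketch)]
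By Lemma~\ref{lem:key}, subtracting the integrated score from the reversed increments of $N$ leaves a martingale. Reversing a path and subtracting an integral both leave its quadratic variation unchanged, so L\'evy's theorem applies. Appendix~\ref{app:rev} gives the full proof.
\end{proof}

\section{The Distance from the Sampler to the Target}

\subsection{Algorithm and Training Loss}

Fix a grid $0=t_0<\dots<t_M=T$ with steps $h_m=t_m-t_{m-1}$, and let $\Delta t=\max_mh_m$. Let $\tilde s$ be the learned score. The exponential integrator replaces $s$ by $\tilde s$ in \eqref{eq:rev}, freezes this term during each step, and solves the remaining linear equation exactly. Thus it starts from $\tilde X_M\sim\Nm(0,C)$ and sets
\[
\tilde X_{m-1}=\Phi_m(\tilde X_m)+\sqrt{e^{h_m}-1}\;\xi_m,\qquad
\Phi_m(x)=e^{h_m/2}x+2(e^{h_m/2}-1)\,\tilde s(t_m,x),
\]
with fresh independent $\xi_m\sim\Nm(0,C)$.\footnote{This is the scheme analysed in Appendix~G of \citet{pmrw}. The display in their Appendix~C omits the factor~$2$.} The law of $\tilde X_0$ is $\mus$.

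Training uses a norm $\|\cdot\|_K$, taken to be infinite outside its space $K$. We set
\[
\mathrm{SM}_t=\E\|s(t,X_t)-\tilde s(t,X_t)\|_K^2,\qquad \eL=\sum_{m=1}^Mh_m\,\mathrm{SM}_{t_m}.
\]
For $\Delta t\le1$ this is at most the loss $\sum_m\mathrm{SM}_{t_m}$ used by \citet{pmrw}.

\subsection{The Bound}

\begin{theorem}\label{thm:dist}
Assume that $\|x\|\le a\|x\|_K$ for all $x$, and that each $\tilde s(t_m,\cdot)$ is $L$-Lipschitz on $H$. Then
\[
\Wd(\mud,\mus)\le\Bigl(e^{-T/2}\,\Wd(\mud,\Nm(0,C))+\eN^{1/2}+a\,\eL^{1/2}\Bigr)\,e^{(L+1/2)T},
\]
where $\eN=6\,\Delta t\,I_*$ and $I_*=\sup_{0<t\le T}\E\|s(t,X_t)\|^2$. In particular, \eqref{eq:printed} holds whenever $L\ge2+\sqrt6$.
\end{theorem}

\begin{proof}[Proof (Sketch)]
Formula \eqref{eq:step} is a step of the sampler, except that it uses the true score and does not freeze it. The triangle inequality and \eqref{eq:lip} turn this observation into a recursion for the error. By \eqref{eq:mart}, the squared errors due to freezing telescope. Appendix~\ref{app:dist} gives the full proof.
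\end{proof}

The theorem assumes neither a strong solution of \eqref{eq:rev} nor any continuity of $s$.

\begin{remark}\label{rem:other}
One may instead keep the Lipschitz condition on $s$, as in the published statement, and let $\tilde s$ be any Borel map. The same bound then holds, provided that $\mathrm{SM}_{t_m}$ is computed at $\tilde X_m$ instead of $X_{t_m}$. See the end of Appendix~\ref{app:dist}.
\end{remark}

\section{Counterexamples and Sharpness}\label{sec:counter}

This section justifies the three corrections. Its results are proved in Appendix~\ref{app:counter} and play no part in the proofs of Theorems~\ref{thm:rev} and~\ref{thm:dist}.

\subsection{The Lipschitz Condition}

\begin{proposition}\label{prop:lip}
Let $\dim H=\infty$, let $C$ be injective and let $\mud=\Nm(0,C)$, so that $s(t,x)=-x$. On any grid with $M\ge2$ there are Borel maps $\tilde s$ with zero loss for which $\Wd(\mud,\mus)$ is arbitrarily large.
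\end{proposition}

\subsection{The Exponential Factor}

\begin{proposition}\label{prop:exp}
Let $H=K=\R$, $C=1$, $L>0$ and $0<\Gamma<e^{(L+1/2)T}$. On every sufficiently fine uniform grid there is a family of Gaussian targets and learned scores with the following properties. Both $s$ and $\tilde s$ are affine and $L$-Lipschitz in $x$. The quantities $I_*$ and $\mathrm{SM}_{t_m}$ are finite and constant along the family. Finally,
\[
\Wd(\mud,\mus)-\Gamma e^{-T/2}\,\Wd(\mud,\Nm(0,1))\longrightarrow\infty .
\]
\end{proposition}

So the factor in Theorem~\ref{thm:dist} cannot be lowered, whatever target-independent constants multiply $\eN$ and $\eL$. Taking $\Gamma=e^{L^2T/4}$ refutes \eqref{eq:printed} for $0<L<2+\sqrt6$.

\subsection{Continuity of the Score Process}

\begin{proposition}\label{prop:jump}
Let $\dim H=\infty$, let $C$ be injective and let $t_*\in(0,T]$. There is a target with finite second moment such that, for every version of $s$, the path $t\mapsto s(t,X_t)$ is almost surely discontinuous at $t_*$.
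\end{proposition}

In the example, one bit of $X_0$ can be read off exactly from $X_t$ for $t<t_*$, but not for $t=t_*$. The published continuity argument applies Doob's inequality to the difference of two projected scores. These are martingales for different filtrations, so their difference need not be a martingale. The claim does hold for regular scores, in particular for uniformly Lipschitz ones.

\begin{proposition}\label{prop:cont}
Let $C$ be injective. Suppose that $s$ is a version of the score such that, for every $\epsilon>0$, the family $\{s(t,\cdot):\epsilon\le t\le T\}$ is equicontinuous at each point of $H$. Then $s$ is jointly continuous on $(0,T]\times H$. Hence $t\mapsto s(t,X_t)$ is almost surely continuous on $(0,T]$.
\end{proposition}

\section{Summary}

Given the path after time $t$, the normalized noise $R_r$ has the same conditional mean for all $r\le t$. This fact identifies the reverse SDE for an arbitrary target on a Hilbert space, and it also controls the cost of freezing the score. A one-step comparison of laws then gives the dimension-independent distance bound, with explicit constants and the optimal exponential factor.

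\appendix

\section{Proof for Section~\ref{sec:forward}}\label{app:key}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For $u\ge t$ we have $\operatorname{Cov}(R_r,N_u)=C=\operatorname{Cov}(R_t,N_u)$. So the centred Gaussian variable $R_r-R_t$ is independent of $(N_u)_{u\ge t}$. Because $X_0$ is independent of $N$, it is independent of the pair $(X_0,(N_u)_{u\ge t})$, and hence of $\G_t$. Next, $\G_t$ is generated by $X_t$ and the increments $(N_u-N_t)_{u\ge t}$, and these increments are independent of $(X_t,R_t)$. Therefore
\[
\E[R_r\mid\G_t]=\E[R_t\mid\G_t]=\E[R_t\mid X_t]=-e^{-t/2}S_t .
\]
In particular $S_r=-e^{r/2}\E[R_r\mid\G_r]$. Since $\G_t\subset\G_r$, the tower property gives \eqref{eq:mart}. Substituting $N_r=(e^r-1)R_r$ and $N_t=(e^t-1)R_t$ gives \eqref{eq:mean}; for $r=0$ use $N_0=0$.
\end{proof}

\section{Time-Reversal Proof}\label{app:rev}

\begin{proof}[Proof of Theorem~\ref{thm:rev}]
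\textbf{Step 1: A martingale.} For $0\le r\le t\le T$ put
\begin{equation}\label{eq:D}
D_{r,t}=e^{r/2}X_r-e^{t/2}X_t-\int_r^te^{u/2}S_u\dd u=N_r-N_t-\int_r^te^{u/2}S_u\dd u .
\end{equation}
By the first expression, $D_{r,t}$ is $\G_r$-measurable. By the second and \eqref{eq:int}, it is square-integrable and continuous in $(r,t)$. For $r<t$, equations \eqref{eq:mean} and \eqref{eq:mart} give
\[
\E[D_{r,t}\mid\G_t]=\Bigl(e^t-e^r-\int_r^te^u\dd u\Bigr)e^{-t/2}S_t=0 .
\]
Since $D_{r,T}-D_{t,T}=D_{r,t}$, the process $A_\tau=D_{T-\tau,T}$ is a continuous martingale for $(\G_{T-\tau})$.

\smallskip\noindent\textbf{Step 2: Its law.} Fix $w\in H$. The process $\langle w,A_\tau\rangle$ differs from $\langle w,N_{T-\tau}\rangle$ by a continuous process of finite variation. A sum of squared increments is the same in both directions of time. So the quadratic variation of $\langle w,A\rangle$ on $[0,\tau]$ equals that of $\langle w,N\rangle$ on $[T-\tau,T]$, which is $(e^T-e^{T-\tau})\langle Cw,w\rangle$. By L\'evy's theorem,
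\[
\E\bigl[e^{i\langle w,D_{r,t}\rangle}\,\big|\,\G_t\bigr]=\exp\bigl(-\tfrac12(e^t-e^r)\langle Cw,w\rangle\bigr).
\]
Characteristic functionals determine finite measures on $H$. Hence $D_{r,t}$ has law $\Nm(0,(e^t-e^r)C)$ and is independent of $\G_t$. Dividing \eqref{eq:D} by $e^{r/2}$ gives \eqref{eq:step}.

\smallskip\noindent\textbf{Step 3: The SDE.} By Step~2, the Wiener integral $B_\tau=\int_0^\tau e^{-(T-\sigma)/2}\dd A_\sigma$ is a $C$-Wiener process for $(\G_{T-\tau})$. The definition of $A$ reads
\[
Y_\tau=e^{-(T-\tau)/2}\Bigl(e^{T/2}Y_0+\int_0^\tau e^{(T-\sigma)/2}s(T-\sigma,Y_\sigma)\dd\sigma+A_\tau\Bigr),
\]
and the product rule gives \eqref{eq:rev}.
\end{proof}

\section{Distance-Bound Proof}\label{app:dist}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
We may assume that the right-hand side is finite. Put $\lambda=L+\frac12$. Let $\nu_m$ be the law of $\tilde X_m$, write $\nu_{m-1}=Q_m\nu_m$ for one step of the sampler, and let $d_m=\Wd(\Pb_{t_m},\nu_m)$. We have to bound $d_0$. For $u\in(t_{m-1},t_m]$ define
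\[
\alpha(u)=\|S_u-S_{t_m}\|_2,\qquad\beta(u)=\|S_{t_m}-\tilde s(t_m,X_{t_m})\|_2 .
\]

\noindent\textbf{Step 1: A recursion.} Take $\xi$ from \eqref{eq:step} with $r=t_{m-1}$ and $t=t_m$. The variable $\Phi_m(X_{t_m})+\sqrt{e^{h_m}-1}\,\xi$ has law $Q_m\Pb_{t_m}$. Since $\int_0^{h}e^{u/2}\dd u=2(e^{h/2}-1)$, it differs from $X_{t_{m-1}}$ by
\[
\int_{t_{m-1}}^{t_m}e^{(u-t_{m-1})/2}\bigl(S_u-\tilde s(t_m,X_{t_m})\bigr)\dd u .
\]
The $\|\cdot\|_2$-norm of this integral therefore bounds $\Wd(\Pb_{t_{m-1}},Q_m\Pb_{t_m})$. The map $\Phi_m$ has Lipschitz constant at most $1+2\lambda(e^{h_m/2}-1)$, which is at most $e^{\lambda h_m}$ by Bernoulli's inequality. The triangle inequality and \eqref{eq:lip} now give
\[
d_{m-1}\le e^{\lambda h_m}d_m+\int_{t_{m-1}}^{t_m}e^{\lambda(u-t_{m-1})}\bigl(\alpha(u)+\beta(u)\bigr)\dd u .
\]
Iterating, and using $e^{\lambda u}\le e^{\lambda T}e^{-(T-u)/2}$, we obtain
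\begin{equation}\label{eq:sum}
d_0\le e^{\lambda T}\Bigl(d_M+\int_0^Te^{-(T-u)/2}\bigl(\alpha(u)+\beta(u)\bigr)\dd u\Bigr).
\end{equation}

\noindent\textbf{Step 2: Initialization and loss.} By \eqref{eq:sol}, the forward transition from time $0$ to time $T$ multiplies by $e^{-T/2}$ and adds independent noise, and it preserves $\Nm(0,C)$. So \eqref{eq:lip} gives $d_M\le e^{-T/2}\Wd(\mud,\Nm(0,C))$. By the Cauchy--Schwarz inequality,
\[
\int_0^Te^{-(T-u)/2}\beta(u)\dd u\le\Bigl(\int_0^T\beta(u)^2\dd u\Bigr)^{1/2}\le a\,\eL^{1/2}.
\]

\noindent\textbf{Step 3: Discretization.} Let $F(t)=\|S_t\|_2^2-tI_*$. For $0<u\le t$, expanding the square and using \eqref{eq:mart} gives
\[
\|S_u-S_t\|_2^2=\|S_u\|_2^2-\|S_t\|_2^2+2\bigl(1-e^{-(t-u)/2}\bigr)\|S_t\|_2^2\le F(u)-F(t).
\]
In particular $F$ is nonincreasing. For $r>0$, cut $(r,T]$ at the grid points. Each piece has length at most $\Delta t$, and on it $\alpha^2$ is at most the decrease of $F$ across the piece. Summing,
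\[
\int_r^T\alpha(u)^2\dd u\le\Delta t\,\bigl(F(r)-F(T)\bigr)\le(1+T-r)\,\Delta t\,I_* .
\]
The outer inequality extends to $r=0$ by monotone convergence. By Cauchy--Schwarz and Fubini,
\begin{align*}
\Bigl(\int_0^Te^{-(T-u)/2}\alpha(u)\dd u\Bigr)^2
&\le2\int_0^Te^{-(T-u)/2}\alpha(u)^2\dd u
=\int_0^\infty e^{-x/2}\int_{(T-x)_+}^T\alpha(u)^2\dd u\dd x\\
&\le\Delta t\,I_*\int_0^\infty e^{-x/2}(1+x)\dd x=6\,\Delta t\,I_* .
\end{align*}
Inserting Steps~2 and~3 into \eqref{eq:sum} proves the bound. Finally, $L+\frac12\le L^2/4$ when $L\ge2+\sqrt6$.
\end{proof}

To prove Remark~\ref{rem:other}, let $Q_m^s$ be the step that uses $s$ in place of $\tilde s$. The argument of Step~1 bounds $\Wd(\Pb_{t_{m-1}},Q_m^s\nu_m)$ by the right-hand side of the recursion with $\beta=0$. Using the same input and the same noise in both steps shows that
\[
\Wd(Q_m^s\nu_m,Q_m\nu_m)\le2(e^{h_m/2}-1)\,\|s(t_m,\tilde X_m)-\tilde s(t_m,\tilde X_m)\|_2 .
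\]
So the recursion holds with this last norm as $\beta$, and the rest of the proof is unchanged.

\section{Proofs for Section~\ref{sec:counter}}\label{app:counter}

When $C$ is injective, let $(e_n)_{n\ge1}$ be an orthonormal basis with $Ce_n=c_ne_n$, and write $x^{(n)}=\langle x,e_n\rangle/\sqrt{c_n}$. These coordinates generate the Borel sets of $H$.

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
Put $\tilde s(t_m,x)=-x$ for $m\ge2$. With $q=e^{h_m/2}$, such a step sends $\Nm(0,\kappa C)$ to $\Nm(0,\kappa'C)$, where $\kappa'=(2-q)^2\kappa+q^2-1$. If $\kappa\ge1$, then $\kappa'\ge1+2(q-1)^2$. Hence $\tilde X_1\sim\Nm(0,\kappa C)$ for some $\kappa>1$. Let
\[
E=\Bigl\{x:\ \frac1n\sum_{j\le n}(x^{(j)})^2\to\kappa\Bigr\}.
\]
By the law of large numbers, almost surely $\tilde X_1\in E$ and $X_{t_1}\notin E$. So $\tilde s(t_1,x)=-x+w\mathbf 1_E(x)$ has zero loss for every $w\in H$. The output has mean $2(e^{h_1/2}-1)w$, and $\Wd$ is at least the distance between the means.
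\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Choose $V\ge1$ so that $V_t=1+(V-1)e^{-t}\ge1/L$ on $[0,T]$. For $b>0$ let $\mud=\Nm(b,V)$ and $b_t=e^{-t/2}b$. Then $\Pb_t=\Nm(b_t,V_t)$ and $s(t,x)=-(x-b_t)/V_t$. Put $\tilde s(t,x)=L(x-b_t)$. Both maps are $L$-Lipschitz, and neither $I_*$ nor $\mathrm{SM}_t$ depends on $b$.

On the uniform grid with step $h$, each step multiplies $\E\tilde X_m-b_{t_m}$ by $\ell=1+(2L+1)(e^{h/2}-1)$. Comparing means gives $\Wd(\mud,\mus)\ge\ell^{T/h}e^{-T/2}b$, while $\Wd(\mud,\Nm(0,1))\le b+\sqrt V$. As $h\to0$ we have $\ell^{T/h}\to e^{(L+1/2)T}$. Fix any $h$ with $\ell^{T/h}>\Gamma$ and let $b\to\infty$.
\end{proof}

The next proof uses the dichotomy of \citet{kakutani}. Suppose that the probability measures $p_n$ and $q_n$ are equivalent for each $n$. Then $\bigotimes_np_n$ and $\bigotimes_nq_n$ are equivalent if $\prod_n\int\sqrt{\mathrm dp_n\,\mathrm dq_n}>0$, and mutually singular otherwise.

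\begin{proof}[Proof of Proposition~\ref{prop:jump}]
Write $\gamma=\Nm(0,1)$ and $v_t=1-e^{-t}$. For $n\ge2$ define $k_n>0$ by
\[
\exp(k_n^2v_{t_*})=n\log^2(n+1).
\]
Let $X_0^{(1)}=\theta$ be a fair random sign. Given $\theta$, let the coordinates $X_0^{(n)}$, $n\ge2$, be independent with densities $1+\theta\sin(k_nz)$ relative to $\gamma$. Every coordinate has second moment $1$. So this defines an $H$-valued variable with $\E\|X_0\|^2=\operatorname{tr}C$.

Given $\theta$, the coordinates evolve as independent scalar Ornstein--Uhlenbeck processes. Their semigroup is symmetric in $L^2(\gamma)$, so for $n\ge2$ and $t>0$ the density of $X_t^{(n)}$ relative to $\gamma$ is
\[
1+\theta\int\sin\bigl(k_n(e^{-t/2}z+\sqrt{v_t}\,y)\bigr)\,\gamma(\mathrm dy)=1+\theta f_n(z),
\qquad f_n(z)=e^{-k_n^2v_t/2}\sin(k_ne^{-t/2}z).
\]
Since $|f_n|<1$, the laws for $\theta=\pm1$ are equivalent. Their affinity $\int\sqrt{1-f_n^2}\dd\gamma$ lies between $1-\delta_n$ and $1-\delta_n/2$, where
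\[
\delta_n=\int f_n^2\dd\gamma=\tfrac12\bigl(1-e^{-2k_n^2e^{-t}}\bigr)\bigl(n\log^2(n+1)\bigr)^{-v_t/v_{t_*}} .
\]
The series $\sum_n\delta_n$ converges exactly when $t\ge t_*$. The two laws $\Nm(\pm e^{-t/2},v_t)$ of the first coordinate are equivalent. By Kakutani's dichotomy, the laws of $X_t$ given $\theta=\pm1$ are mutually singular for $t<t_*$ and equivalent for $t=t_*$. Thus $\E[\theta\mid X_t]=\theta$ almost surely for each $t<t_*$, whereas $|\E[\theta\mid X_{t_*}]|<1$ almost surely. Now
\[
S_t^{(1)}=-\bigl(X_t^{(1)}-e^{-t/2}\,\E[\theta\mid X_t]\bigr)/v_t ,
\]
and $X$ is continuous. So along a fixed sequence increasing strictly to $t_*$, almost surely $S_t^{(1)}$ does not converge to $S_{t_*}^{(1)}$. Only countably many times are involved, so the choice of version is irrelevant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cont}]
Fix $t>0$, let $r\to t$, and write $p=\min(r,t)$ and $q=\max(r,t)$. Let $\pi_n$ be the projection onto the centred ball of radius $n$. By \eqref{eq:mart}, the best $\G_q$-measurable approximation of $S_p$ in $L^2$ is $e^{-(q-p)/2}S_q$. Comparing it with $\pi_n(s(p,X_q))$ gives
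\[
\|S_p-e^{-(q-p)/2}S_q\|_2\le\|S_p-\pi_n(S_p)\|_2+\|\pi_n(s(p,X_p))-\pi_n(s(p,X_q))\|_2 .
\]
The first term on the right is at most $(\E\|S_p\|^4)^{1/2}/n$, and this moment is bounded for $p$ near $t$ by Jensen's inequality. For fixed $n$ the second term tends to $0$, by equicontinuity, continuity of $X$ and dominated convergence. Hence $S_r\to S_t$ in $L^2$.

Put $g_r=s(r,\cdot)-s(t,\cdot)$. Equicontinuity also gives $s(r,X_t)-S_r\to0$ almost surely, so $g_r(X_t)\to0$ in probability. Given $x\in H$ and $\eta>0$, choose a ball around $x$ on which $\|g_r-g_r(x)\|\le\eta$ for all $r\ge t/2$. Since $C$ is injective, $X_t$ lies in this ball with positive probability. Therefore $\limsup_{r\to t}\|g_r(x)\|\le\eta$. So $s$ is continuous in time at each $x$, and equicontinuity gives joint continuity.
\end{proof}

\end{document}
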